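# How Far Association Shortens Confidence Sets for the Gradient of a Deconvolved Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary positively associated process is observed with additive i.i.d. noise. The target is the gradient, at a point, of the density of $p\ge3$ consecutive values. We assume Hölder smoothness $s>1$, a weighted summability condition on the covariances, and regular known noise of order $\beta\ge1$, such as gamma or Laplace noise. Up to an arbitrarily small power of $n$, we determine the least diameter of a confidence set valid over this whole class, as a function of the size $\rho$ of the pairwise dependence. At $\rho=n^{-\gamma}$, the kernel rate $n^{-(s-1)/(2s+p(2\beta+1))}$ can be beaten by a power of $n$ if and only if $\gamma>(s+p)/(2s+p(2\beta+1))$. At independent signals, $p(2\beta+1)$ is replaced by $\max\{2\beta+1,\,2p+\min(2\beta-1,2)\}$. Without association this gain disappears.

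**Keywords:** deconvolution, gradient, associated observations, honest confidence set, lower bound

**AMS Subject classification:** 62G15, 62G20, 60E15

## 1. Introduction

Let $(X_i)$ be a real stationary process and let $f$ be the density of $(X_1,\dots,X_p)$. We observe

$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$

where the $\epsilon_i$ are i.i.d. with known density $q$ and are independent of $(X_i)$. We want to know how accurately these data determine $\nabla f(x)$.

Fan (1991) found the optimal rates for $p=1$ and independent data. Masry (1991, 2003) estimated $f$ under mixing and under association. Djeddour and Meddahi (2014) studied the gradient of Masry's estimator under association. Later work on associated deconvolution includes Thuy and Phuong (2023).

For noise of order $\beta$ and bandwidth $h$, the gradient estimator has variance $O(n^{-1}h^{-(2\beta+1)p-2})$. (Djeddour and Meddahi state the exponent $(2\beta+1)p+1$. The difference comes from a Jacobian written there as $h^{p+1}$ in place of $h^p$.) For smoothness $s$ this gives the rate $n^{-(s-1)/(2s+p(2\beta+1))}$, in which the price of the noise is paid $p$ times.

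In this literature, association serves to show that dependence does no harm. Two facts recalled by Djeddour and Meddahi suggest a further use: uncorrelated associated variables are independent, and the noise leaves lagged covariances unchanged. The data might therefore *certify* that $f$ is close to the product of its marginals. We determine how much can be gained in this way, by any method.

**Definition 1** (Esary, Proschan and Walkup, 1967) A family of random variables is *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.

We measure the dependence inside a window by

$$\rho(P)=\max_{1\le l<p}\ \sup_{u,v}\ \mathrm{cov}\big(1\{X_0\le u\},1\{X_l\le v\}\big).$$

**Example 2** A stationary Gaussian process with nonnegative correlations is associated (Pitt, 1982). If $r$ is its largest correlation at lags $1,\dots,p-1$, then $\rho(P)=(2\pi)^{-1}\arcsin r$.

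Our confidence sets must be valid for all processes in the class, and should be small when $\rho(P)$ is small. This criterion comes from Low (1997) and Cai and Low (2004). Under smoothness assumptions alone, such sets typically cannot shrink below the worst-case rate. Under monotonicity or convexity they can (Dümbgen, 1998; Cai, Low and Xia, 2013). Here association plays the part of the shape constraint.

The upper bound rests on a covariance inequality. Classical inequalities compare an associated vector with its independent version (Newman, 1980; Boutsikas and Koutras, 2000; Christofides and Vaggelatou, 2004). For a test function at scale $h$, their localized forms involve the pairwise dependence on an $h\times h$ square, so two coordinates have to be deconvolved. Proposition 8 localizes only one. For the lower bound we construct finitely dependent associated processes in which both a $p$-variable interaction and the positive dependence needed to support it are hidden by the noise.

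## 2. Notations and Assumptions

### 2.1 Notations

Fix $p\ge3$, $s>1$, $\beta\ge1$, $L>0$, $x\in\mathbb R^p$, $\alpha\in(0,1/4]$ and $\eta\in(0,1/2)$, and put $\theta=1-\eta$. We take $n\ge2p$. Positive constants $c,C$ may depend on the fixed quantities, but never on $n$, $\rho$ or a bandwidth.

The Hölder norm $\|\cdot\|_s$ uses derivatives up to order $\lceil s\rceil-1$, and $\|\cdot\|_{H^\beta}$ is the $L_2$ Sobolev norm. We write $\hat\varphi(t)=\int e^{itv}\varphi(v)\,dv$. The symbol $\partial_{ij}$ always refers to distinct indices. A number is *dyadic* if it belongs to $\{1,1/2,1/4,\dots\}$.

Fix an integer $\ell\ge\max(s,\beta)$ and three $C^\infty$ functions:

- an odd step $\sigma$ with $1_{[-1,1]}\le\sigma'\le1_{[-2,2]}$;
- a cutoff $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$;
- a kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$.

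Put $K_h=h^{-1}K(\cdot/h)$.

### 2.2 Assumptions

The class $\mathcal P$ consists of the laws of strictly stationary processes satisfying the following conditions.

**(A1)** The process is associated.

**(A2)** The density $f$ and the density $f_1$ of $X_1$ satisfy $\|f\|_s\le L$ and $\|f_1\|_s\le L$.

**(A3)** The covariances $c_l=\mathrm{cov}(X_0,X_l)$ satisfy $c_0+\sum_{l\ge1}l\,c_l\le L$.

Djeddour and Meddahi use the heavier weight $l^\delta$ with $\delta>1+2/p$.

For $0\le\rho\le1$, let $\mathcal P_\rho=\{P\in\mathcal P:\rho(P)\le\rho\}$. A confidence set is *honest* if it contains $\nabla f(x)$ with probability at least $1-\alpha$ under every $P\in\mathcal P$.

We use one noise condition for each direction of the result.

**(B1)** $|\hat q(t)|\ge c(1+|t|)^{-\beta}$ for all $t$.

**(B2)** For each $r>0$ there is $C_r$ such that every bounded $m$ supported in $[-r,r]$ satisfies

$$\int\frac{(q*m)^2}{q*1_{[-2r,2r]}}\le C_r\int|\hat m(t)|^2(1+|t|)^{-2\beta}dt,\qquad\text{with }0/0=0.$$

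Both are checked for gamma and Laplace noise in Section 4.3.

A density $f_0$ is *admissible* if it is positive at $x_1,\dots,x_p$ and if its variance, $\|f_0\|_s$ and $\|f_0^{\otimes p}\|_s$ are all less than $L$. Such densities exist when $L$ is large.

## 3. Some Auxiliary Lemmas

For a random vector $Z$, let $Z^\perp$ have independent coordinates and the same marginals. Put $D(\Theta)=E\Theta(Z)-E\Theta(Z^\perp)$. Let $E_k$ integrate the $k$th argument of a function against the law of $Z_k$. The next lemma is the supermodular comparison of Christofides and Vaggelatou (2004), in the form we need.

**Lemma 3** *Let $Z\in[-1,1]^p$ be associated, and let $\Theta$ be $C^1$ with continuous mixed second derivatives on this cube.*

i) *If $\partial_{kj}\Theta\ge0$ for all $j\ne k$, then $D(\Theta)\ge D(E_k\Theta)$.*

ii) *If all $\partial_{ij}\Theta\ge0$, then $D(\Theta)\ge0$.*

*Proof.* By Fubini's theorem,

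$$D(\Theta)-D(E_k\Theta)=\int_{-1}^1\mathrm{cov}\big(1\{Z_k>t\},\,\partial_k\Theta(t,Z_{-k})\big)\,dt,$$

where $t$ is the $k$th argument. The integrand is nonnegative, which gives i). For ii), apply i) successively with $k=1,\dots,p$. □

For dyadic $h$, write $[v]=\max(h,|v|)$ for real $v$ and $[z]=\max_k[z_k]$ for a vector $z$. Define

$$w_{ij}(z)=[z]^{-\theta}\big([z_i]^{-\theta}+[z_j]^{-\theta}\big).$$

**Lemma 4** *There is a smooth function $Q$ with $w_{ij}/8\le\partial_{ij}Q\le C_1w_{ij}$ on $[-1,1]^p$, where $C_1$ does not depend on $h$.*

*Proof.* For $\Lambda\ge1$ set

$$Q(z)=\sum_{k\ne l}\ \sum_{h\le b\le B\le1}(bB)^\eta\,\sigma(z_k/b)\,\sigma(z_l/B)\,\chi^{\otimes p}\Big(\frac z{\Lambda B}\Big),$$

with $b$ and $B$ dyadic.

The terms of $\partial_{ij}Q$ in which the cutoff is not differentiated are nonnegative, and have $(k,l)=(i,j)$ or $(j,i)$. For $(k,l)=(i,j)$, the smallest $b\ge[z_i]$ and the smallest $B\ge[z]$ contribute at least $\frac14([z_i][z])^{-\theta}$. Every nonzero term has $b\ge[z_i]/2$ and $B\ge[z]/(2\Lambda)$. Adding the case $(j,i)$, the total lies between $w_{ij}/4$ and $C\Lambda w_{ij}$.

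A derivative of the cutoff vanishes unless $\Lambda B\le[z]\le2\Lambda B$. This leaves at most two values of $B$, and each such derivative contributes a factor at most $C/[z]$. After summing over $b$:

- the terms with both derivatives on the cutoff are bounded by $CB^{2\eta}[z]^{-2}$;
- the terms with $\partial_j$ on the cutoff and $\partial_i$ on either step are bounded by $CB^\eta[z]^{-1}[z_i]^{-\theta}$, and symmetrically in $i,j$.

Since $B\le[z]/\Lambda$, these terms total at most $C\Lambda^{-\eta}w_{ij}$ in absolute value, with $C$ independent of $\Lambda$. Fix $\Lambda$ large. □

For a bounded function $W$ on $\mathbb R^d$, $d\le p$, let $\overline W$ be the average of $W(Y_{t+1},\dots,Y_{t+d})$ over $0\le t\le n-p$. Conditioning on the signal, as in the next lemma, is a standard device; see Comte, Dedecker and Taupin (2008) and Kulik (2008).

**Lemma 5** *Suppose that $\varphi(v)=EW(v_1+\epsilon_1,\dots,v_d+\epsilon_d)$ has a bounded continuous gradient. Then, uniformly over $\mathcal P$,*

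$$n\,\mathrm{var}\,\overline W\le C\Big(EW^2(Y_1,\dots,Y_d)+\big(E\varphi^2(X_1,\dots,X_d)\big)^{1/2}\|\nabla\varphi\|_\infty\Big).$$

*Proof.* Lags below $p$ contribute at most $C\,EW^2$. At the other lags the noises are disjoint, so the covariance is that of the corresponding values of $\varphi$.

For associated variables, Birkel's (1988) inequality states that

$$|\mathrm{cov}(F(X),G(X))|\le\sum_{i,j}\|\partial_iF\|_\infty\|\partial_jG\|_\infty\,\mathrm{cov}(X_i,X_j).$$

Use Cauchy–Schwarz up to lag $N\ge2p$, and this inequality with (A3) beyond it. The resulting bound is $CN\,E\varphi^2+C\|\nabla\varphi\|_\infty^2/N$. Optimize over $N$ and use $E\varphi^2\le EW^2$. □

The remaining lemmas serve the lower bound. Fix an admissible $f_0$, with law $\mu$ and distribution function $\Gamma$, and put $\omega=2\Gamma-1$. Choose $r_0>0$ so that $f_0$ is bounded away from zero on each $[x_k-2r_0,x_k+2r_0]$, and let $J_k=[x_k-r_0,x_k+r_0]$.

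Centring and $\|\cdot\|_1$ refer to $\mu$. A one-variable function with subscript $k$ acts on the $k$th coordinate. For bounded nondecreasing $F,G$ on $\mathbb R^p$, put

$$\langle\varphi,F\rangle=\int\varphi F\,d\mu^{\otimes p},\qquad I_k(F)=\langle\omega_k,F\rangle\ge0,\qquad\mathcal E=\mathrm{cov}_{\mu^{\otimes p}}(F,G).$$

For a product $\varphi=\prod_k\varphi_k$ of bounded functions, put

$$\mathcal B(\varphi)=\iint\prod_k\Big(\varphi_k(v_k)+\varphi_k(v'_k)-\int\varphi_k\,d\mu\Big)F(v)G(v')\,d\mu^{\otimes p}(v)\,d\mu^{\otimes p}(v'),$$

and extend $\mathcal B$ linearly. Comparing $\mathcal E$ with products of the influences $I_k$ is in the spirit of Talagrand (1996).

**Lemma 6**

i) *In one variable, $|\int\varphi F\,d\mu|\le2\|\varphi\|_\infty\int\omega F\,d\mu$ for centred $\varphi$.*

ii) *$I_k(F)I_k(G)\le\mathcal E$.*

iii) *For a product $\varphi$, $|\langle\varphi,FG\rangle-\mathcal B(\varphi)|\le3^p\,\mathcal E\prod_k\|\varphi_k\|_\infty$.*

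iv) *Let $V$ be a nonempty set of indices. For $k\in V$, let $\varphi_k$ be bounded, centred and constant outside $J_k$. Let $g$ be a bounded function of the other coordinates. Then*

$$\Big|\Big\langle g\prod_{k\in V}\varphi_k,F\Big\rangle\Big|\le C\|g\|_\infty\prod_{k\in V}\|\varphi_k\|_1\sum_{k\in V}I_k(F).$$

*Proof.* By the quantile transformation we may take $\mu$ uniform on $[0,1]$. In one variable, a bounded nondecreasing function is almost everywhere a constant plus a positive mixture of indicators $1_{(t,1]}$. For such an indicator, $\int\omega F=t(1-t)$ and $|\int\varphi F|\le\|\varphi\|_\infty\min(t,1-t)$. This proves i).

For two indicators with thresholds $t\le t'$, the covariance is $t(1-t')$, and $\int|(F-\int F)(G-\int G)|=t(1-t')(1+2t'-2t)$. By mixing, in one variable,

$$\int\omega F\int\omega G\le\mathrm{cov}(F,G),\qquad\int\Big|\Big(F-\int F\Big)\Big(G-\int G\Big)\Big|\le3\,\mathrm{cov}(F,G).\tag{1}$$

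In $p$ variables, $\mathcal E=\sum_k\mathcal E_k$, where

$$\mathcal E_k=E\,\mathrm{cov}\big(E[F\mid v_1,\dots,v_k],\,E[G\mid v_1,\dots,v_k]\ \big|\ v_1,\dots,v_{k-1}\big)\ge0.$$

By (1), $\mathcal E_1\ge I_1(F)I_1(G)$. Reordering the coordinates gives ii).

For iii), note that in one variable the difference in question is $\int\varphi\,(F-\int F)(G-\int G)$. Pass from $\langle\varphi,FG\rangle$ to $\mathcal B(\varphi)$ one coordinate at a time, starting with the last. At step $k$, the earlier coordinates are shared by $F$ and $G$, the later ones are independent, and the weight of coordinate $j\ne k$ is at most $3\|\varphi_j\|_\infty$ in absolute value. By (1), the change is at most $3^p\mathcal E_k\prod_j\|\varphi_j\|_\infty$.

For iv), normalize $\|\varphi_k\|_1=2$. The transformed intervals $J_k$ lie in some $[t_0,1-t_0]$ with $t_0>0$. The positive and negative parts of $\varphi_k$ are probability densities bounded by $1/t_0$ outside this interval. They therefore lie stochastically between $\pi^-=t_0^{-1}1_{[0,t_0]}$ and $\pi^+=t_0^{-1}1_{[1-t_0,1]}$. With the other coordinates fixed, it follows that

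$$\Big|\int F\prod_V\varphi_k\Big|\le2^{|V|}\int F\Big(\prod_V\pi_k^+-\prod_V\pi_k^-\Big).$$

Telescope the difference, apply i) to each term, and integrate the other coordinates. □

**Lemma 7** *Let $Z$ have density $1+u$ with respect to $\mu^{\otimes p}$, with $\|u\|_\infty^2\le1/(512p)$. Suppose that $\mathrm{cov}(F(Z),G(Z))\ge\mathcal E/2$ for all bounded nondecreasing $F,G$. Take independent copies $Z^{(t)}$, $t\in\mathbb Z$, and independently of them i.i.d. labels $N_i$ uniform on $\{1,\dots,p\}$. Then*

$$X_i=Z^{(i-N_i)}_{N_i}\tag{2}$$

*is stationary, $(p-1)$-dependent and associated.*

*Proof.* Only association needs proof. Let $F,G$ be bounded nondecreasing functions of finitely many $X_i$. Let $\mathcal F_k$ be generated by $(N_i,Z^{(i-p)})_{i\le k}$, and put $F_k=E[F\mid\mathcal F_k]$ and $G_k=E[G\mid\mathcal F_k]$. Then $\mathrm{cov}(F,G)$ is the finite sum $\sum_kE\,\mathrm{cov}(F_k,G_k\mid\mathcal F_{k-1})$.

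Fix $k$ and condition on $\mathcal F_{k-1}$ throughout. We have

$$\mathrm{cov}(F_k,G_k)=E\,\mathrm{cov}(F_k,G_k\mid N_k)+\mathrm{cov}\big(E[F\mid N_k],E[G\mid N_k]\big).\tag{3}$$

The variables $X_{-k}=(X_i)_{i\ne k}$ involve neither $N_k$ nor any $Z^{(k-j)}_j$. Put

$$\iota(F)=E\int\omega(v)F(v,X_{-k})\,d\mu(v)\ge0.$$

For each $j$, $F_k$ is a nondecreasing function of $Z^{(k-p)}$ on $\{N_k=j\}$. For $j=p$, the influence $I_p$ of this function is at least $\iota(F)/2$, because $1+u\le2$. By the hypothesis and Lemma 6 ii), the first term of (3) is at least $\iota(F)\iota(G)/(8p)$.

Given $N_k=j$, the other labels and all other block coordinates, $X_k$ has a $\mu$-density within $4\|u\|_\infty$ of $1$. By Lemma 6 i), $E[F\mid N_k=j]$ is within $8\|u\|_\infty\iota(F)$ of $E\int F(v,X_{-k})\,d\mu(v)$, which does not depend on $j$. The second term of (3) is thus at least $-64\|u\|_\infty^2\iota(F)\iota(G)$. The sum of the two terms is nonnegative. □

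## 4. Main Results

Let

$$h_1=n^{-1/(2s+2\beta+1)},\qquad h_p=n^{-1/(2s+p(2\beta+1))},$$

$$h_*=\begin{cases}\max\big\{\rho^{\frac1{s+p}},\ n^{-\frac1{2s+2p+2\beta-1}}\big\},&1\le\beta\le3/2,\\[2mm]\max\big\{\rho^{\frac1{s+p}},\ (\rho^{2\beta-3}/n)^{\frac1{(2\beta-1)(s+p+1)}},\ n^{-\frac1{2s+2p+2}}\big\},&\beta>3/2.\end{cases}$$

The optimal diameter will be described by

$$R_n(\rho)=\big(\max\{h_1,\min(h_*,h_p)\}\big)^{s-1}.$$

### 4.1 A Confidence Ball for $\nabla f(x)$

Assume (B1). For $\varphi\in C_c^\infty(\mathbb R)$ put

$$\varphi^\dagger(y)=\frac1{2\pi}\int e^{-ity}\frac{\hat\varphi(t)}{\hat q(-t)}\,dt.$$

This function is bounded, $E\varphi^\dagger(v+\epsilon_1)=\varphi(v)$, and $\|\varphi^\dagger\|_{L_2}\le C\|\varphi\|_{H^\beta}$.

Averaging products of $K_h(x_k-\cdot)^\dagger$ and $K_h'(x_k-\cdot)^\dagger$ gives the usual deconvolution estimators. Let $\widehat\vartheta_p$ be the resulting estimator of $\nabla f(x)$, with bandwidth $h_p$. Let $\widehat\vartheta_1$ estimate $\nabla f_1^{\otimes p}(x)$ by substituting the estimators of $f_1(x_k)$ and $f_1'(x_k)$, with bandwidth $h_1$ and truncated to $[-L,L]$.

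To measure dependence, put $\zeta(v)=E\arctan(v+\epsilon_1)$, so that $0<\zeta'\le1$. For dyadic $b$ put

$$\varphi_b(v)=\chi(v)\sum_{b\le B\le1,\ B\text{ dyadic}}B^\eta\sigma(v/B),\qquad\tau_b=A_0\zeta+\varphi_b.$$

For a sufficiently large constant $A_0$,

$$|\tau_b|\le C,\qquad0\le\tau_b'\le C/b,\qquad\tau_b'(v)\ge\tfrac12\max(b,|v|)^{-\theta}\ \text{ for }|v|\le1.\tag{4}$$

Define

$$\kappa_b=\sum_{1\le i\ne j\le p}\mathrm{cov}\big(\tau_b(X_i-x_i),\,\zeta(X_j-x_j)\big).$$

Each summand equals the covariance of $(A_0\arctan+\varphi_b^\dagger)(Y_i-x_i)$ and $\arctan(Y_j-x_j)$. Let $\widehat\kappa_b$ be the sum of the corresponding sample covariances over the windows. Put

$$t_b=C_2\Big(\frac{\log n}n\Big)^{1/2}b^{1/2-\beta},\qquad\widehat\Delta=C_2\min_{h\le b}\Big\{h^{s-1}+h^{-p-2-2\eta}\,b\,(|\widehat\kappa_b|+t_b)\Big\},$$

where $h,b$ are dyadic numbers in $[1/n,1]$ and $C_2$ is a large constant.

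Our confidence set $\mathcal C_n$ is the smaller of two balls. One has centre $\widehat\vartheta_p$ and radius $C_2h_p^{s-1}$. The other has centre $\widehat\vartheta_1$ and radius $C_2h_1^{s-1}+\widehat\Delta$. The construction does not use $\rho$.

### 4.2 Main Results

**Proposition 8** *Let $Z\in\mathbb R^p$, $p\ge3$, be associated, with marginal densities bounded by $L$. Put $H_{ij}(u,v)=\mathrm{cov}(1\{Z_i\le u\},1\{Z_j\le v\})$. Let $h$ be dyadic, and let $\Psi$ be smooth and supported in $[-h,h]^p$, with $|\partial_{ij}\Psi|\le h^{-2}$. Then*

$$|E\Psi(Z)-E\Psi(Z^\perp)|\le Ch^{-2\eta}\sum_{i\ne j}\int_{-1}^1\!\int_{-1}^1\frac{H_{ij}(u,v)}{\max(h,|u|)^{1-\eta}}\,du\,dv,$$

*where $C$ depends only on $p$, $\eta$ and $L$.*

**Theorem 9** *Let $p\ge3$, $s>1$ and $\beta\ge1$.*

i) *Under (B1), $\mathcal C_n$ is honest. For every $\rho\in[0,1]$ and $P\in\mathcal P_\rho$, with probability at least $1-\alpha$,*

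$$\mathrm{diam}\,\mathcal C_n\le C\min\{h_p^{s-1},\ n^{3\eta}R_n(\rho)\}.$$

ii) *Assume (B2) and let $f_0$ be admissible. There are $c>0$ and $n_0$ with the following property. For each $n\ge n_0$ and $\rho\in[0,1]$ there is a $(p-1)$-dependent $P\in\mathcal P_\rho$, with marginal density $f_0$, such that every honest confidence set $\mathcal C$ satisfies*

$$P\big(\mathrm{diam}\,\mathcal C\ge cR_n(\rho)\big)\ge3/8.$$

*For $\beta=3/2$, replace $c$ by $c/\sqrt{\log n}$.*

iii) *Assume (B2) and let $f_0$ be admissible. Suppose that $\mathcal C$ has coverage $1-\alpha$ for all stationary, pairwise independent, $(p-1)$-dependent processes satisfying (A2) and (A3), associated or not. Then for large $n$, at the i.i.d. signal with density $f_0$, its diameter is at least $ch_p^{s-1}$ with probability at least $3/8$.*

Taking $\rho=1$ shows that $h_p^{s-1}$ is the exact worst-case order. Part iii) shows that the gain at independent signals is due to association.

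**Corollary 10** *Assume (B1), (B2) and that an admissible density exists.*

i) *Over $\mathcal P_\rho$ with $\rho=n^{-\gamma}$, honest sets can improve on $h_p^{s-1}$ by a power of $n$ if and only if*

$$\gamma>\frac{s+p}{2s+p(2\beta+1)}.$$

ii) *At each i.i.d. signal with admissible density, the optimal diameter is $n^{-(s-1)/(2s+d_*)}$, up to an arbitrarily small power of $n$, where*

$$d_*=\begin{cases}2p+2\beta-1,&1\le\beta\le3/2,\\2p+2,&3/2\le\beta\le p+1/2,\\2\beta+1,&\beta\ge p+1/2.\end{cases}$$

In the last regime, the $p$-dimensional gradient has the exponent of a one-dimensional problem.

### 4.3 Special Case of the Main Result

Let $q$ be a gamma density with shape $\beta\ge1$. Then $|\hat q(t)|\asymp(1+|t|)^{-\beta}$, which gives (B1).

In (B2), the numerator vanishes for $y<-r$. On $[-r,3r]$ the denominator is bounded away from zero, and Plancherel's identity gives the bound. For $y>3r$, the function $v\mapsto\chi(v/r)q(y-v)$ has $H^\beta$ norm at most $Cq(y)$. By duality,

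$$(q*m)^2(y)\le Cq(y)^2\int|\hat m(t)|^2(1+|t|)^{-2\beta}dt,$$

while the denominator is at least $cq(y)$. Integrating proves (B2). The same argument on both tails covers Laplace noise, with $\beta=2$.

Exponential noise, the example of Djeddour and Meddahi, has $\beta=1$. In this case

$$R_n(\rho)=\begin{cases}n^{-(s-1)/(2s+2p+1)},&\rho\le n^{-(s+p)/(2s+2p+1)},\\\rho^{(s-1)/(s+p)},&n^{-(s+p)/(2s+2p+1)}\le\rho\le n^{-(s+p)/(2s+3p)},\\n^{-(s-1)/(2s+3p)},&\rho\ge n^{-(s+p)/(2s+3p)}.\end{cases}$$

## 5. Proof of Main Results

### 5.1 Proof of Proposition 8

Truncate each $Z_k$ to $[-1,1]$. This preserves association, $D(\Psi)$, and $H_{ij}$ on $(-1,1)^2$. After truncation, $E|Z_k|^{-\theta}\le1+2L/\eta$.

Let $z^{(k)}$ be $z$ with $z_k$ replaced by $-z_k/\lambda$, where $\lambda\ge1$. Put $Q_k(z)=Q(z^{(k)})$, with $Q$ from Lemma 4. Since $[z]/\lambda\le[z^{(k)}]\le[z]$, we have for $k\notin\{i,j\}$

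$$\tfrac18w_{ij}(z)\le\partial_{ij}Q_k(z)\le C_1\lambda|z_k|^{-\theta}\big([z_i]^{-\theta}+[z_j]^{-\theta}\big).\tag{5}$$

We claim that $w_{ij}(z^{(i)})\le2\lambda^\theta w_{ij}(z)$. First, $[z^{(i)}][z_j]\ge[z][z_j]/\lambda$. Next, if $[z]=[z_i]$, then $[z^{(i)}][z_i/\lambda]\ge[z_j][z]/\lambda$. Otherwise $[z^{(i)}]=[z]$, and the same product is at least $[z][z_i]/\lambda$. This proves the claim, and hence

$$-2C_1\lambda^{-\eta}w_{ij}\le\partial_{ij}Q_i\le0.\tag{6}$$

Because $p\ge3$, every pair $i,j$ has a third index $k$. By (5) and (6), a large fixed $\lambda$ gives $\partial_{ij}\sum_kQ_k\ge w_{ij}/16$.

On the support of $\Psi$ we have $w_{ij}=2h^{2\eta-2}$. Both functions $8h^{-2\eta}\sum_kQ_k\pm\Psi$ therefore have nonnegative mixed derivatives. Apply Lemma 3 ii) to them, and then Lemma 3 i) to $-Q_k$:

$$|D(\Psi)|\le8h^{-2\eta}\sum_kD(Q_k)\le8h^{-2\eta}\sum_kD(E_kQ_k).$$

Let $\tau(v)=\int_0^v[u]^{-\theta}du$. By (5) and the bound on $E|Z_k|^{-\theta}$, the function $C\sum_{i\ne j}\tau(z_i)z_j-E_kQ_k$ has nonnegative mixed derivatives. Thus

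$$D(E_kQ_k)\le C\sum_{i\ne j}\mathrm{cov}(\tau(Z_i),Z_j).$$

Hoeffding's identity $\mathrm{cov}(\tau(Z_i),Z_j)=\iint\tau'(u)H_{ij}(u,v)\,du\,dv$ completes the proof. □

### 5.2 Proof of Theorem 9 i)

*First part: stochastic errors.* Consider the kernel estimator of a derivative of order $r\in\{0,1\}$ in dimension $d\in\{1,p\}$. The density of $(Y_1,\dots,Y_d)$ is at most $L$. In Lemma 5 we therefore have

$$EW^2\le Ch^{-d(2\beta+1)-2r},\qquad(E\varphi^2)^{1/2}\|\nabla\varphi\|_\infty\le Ch^{-3d/2-1-2r}.$$

The first bound dominates, since $\beta\ge1$. The bias is $O(h^{s-r})$. So $\widehat\vartheta_p$ and $\widehat\vartheta_1$ estimate their targets with root mean square errors $O(h_p^{s-1})$ and $O(h_1^{s-1})$.

For integers $m\ge1$ and $B\le1$, we have $\|\chi\,\sigma(\cdot/B)\|_{H^m}\le CB^{1/2-m}$. Interpolation and summation give $\|\varphi_b^\dagger\|_{L_2}\le Cb^{1/2-\beta}$. By (4) and Lemma 5, each average entering $\widehat\kappa_b$ has variance at most

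$$Cn^{-1}(b^{1-2\beta}+b^{-1})\le Cn^{-1}b^{1-2\beta}.$$

In each product of averages, one factor is bounded and the other has bounded mean. Hence $E(\widehat\kappa_b-\kappa_b)^2\le Cn^{-1}b^{1-2\beta}$.

There are $O(\log n)$ values of $b$. For large $C_2$, Chebyshev's inequality gives, with probability at least $1-\alpha$,

$$|\widehat\vartheta_p-\nabla f(x)|\le C_2h_p^{s-1},\quad|\widehat\vartheta_1-\nabla f_1^{\otimes p}(x)|\le C_2h_1^{s-1},\quad|\widehat\kappa_b-\kappa_b|\le t_b\ \text{ for all }b.\tag{7}$$

*Second part: coverage.* Convolving $f-f_1^{\otimes p}$ with $K_h^{\otimes p}$ changes its gradient by $O(h^{s-1})$. The $k$th derivative of the convolution at $x$ is $h^{-p-1}D(\Psi)$, where $Z_i=X_i-x_i$ and $\Psi(z)=(\partial_kK^{\otimes p})(-z/h)$.

For $b\ge h$ and $|u|,|v|\le1$, (4) gives $\max(h,|u|)^{-\theta}\le C(b/h)\tau_b'(u)\zeta'(v)$. Proposition 8, Hoeffding's identity and $H_{ij}\ge0$ then yield

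$$|\nabla f(x)-\nabla f_1^{\otimes p}(x)|\le C\big(h^{s-1}+h^{-p-2-2\eta}\,b\,\kappa_b\big).$$

On the event (7), both balls therefore contain $\nabla f(x)$.

*Third part: diameter.* On $\mathcal P_\rho$, Hoeffding's identity gives $\kappa_b\le C\rho$. We claim that some $b\in[h_*,1]$ satisfies

$$\rho b+n^{-1/2}b^{3/2-\beta}\le2h_*^{s+p+1}.\tag{8}$$

For $\beta\le3/2$, take $b=h_*$. For $\beta>3/2$ and $\rho=0$, take $b=1$. For $\beta>3/2$ and $\rho>0$, the two terms are equal at

$$b_0=(n\rho^2)^{-1/(2\beta-1)},\qquad\text{where}\quad\rho b_0=n^{-1/2}b_0^{3/2-\beta}=(\rho^{2\beta-3}/n)^{1/(2\beta-1)}.\tag{9}$$

Take the point of $[h_*,1]$ nearest to $b_0$. The left side of (8) is then at most $2\rho h_*$, $2\rho b_0$ or $2n^{-1/2}$, according as $b_0$ lies below, in or above that interval. The definition of $h_*$ gives (8) in each case.

Round $h_*$ and $b$ up to dyadic numbers. On the event (7) we obtain $\widehat\Delta\le Cn^{2\eta}\sqrt{\log n}\,h_*^{s-1}$. Since $h_1\le h_p$, part i) follows. □

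### 5.3 Proof of Theorem 9 ii) and iii)

Suppose that $\mathcal C$ has coverage $1-\alpha$ under two laws, and that the corresponding observations are within $1/8$ in total variation. Under the first law, $\mathcal C$ then contains both gradients with probability at least $1-2\alpha-1/8\ge3/8$. We construct such pairs with well separated gradients.

*First part: an associated block.* Let $\psi$ be a smooth probability density supported in $[-2,2]$ and positive on $[-1,1]$. Let $\psi_*$ be smooth and supported in $[-1,1]$, with vanishing moments of orders $0,\dots,\ell$, and with

$$\psi_*'(0)\,\psi_*''(0)\ne0,\qquad|\psi_*|\le\psi,\qquad|\psi_*'|\le\psi.$$

For example, take a small multiple of the $(\ell+1)$th derivative of a bump equal to $e^v$ near $0$.

For $h\le\min(1,r_0/4)$, define functions supported in $J_k$ by

$$f_0\delta_k=\frac1h\psi\Big(\frac{\cdot-x_k}h\Big),\qquad f_0d_k=-\frac1h\psi'\Big(\frac{\cdot-x_k}h\Big),\qquad f_0d_k^*=-\frac1h\psi_*'\Big(\frac{\cdot-x_k}h\Big).$$

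Then $\delta_k-1$, $d_k$ and $d_k^*$ are centred with bounded $\|\cdot\|_1$, and $|d_k^*|\le\delta_k\le C/h$. For nondecreasing $F$ of one variable, integration by parts gives

$$\Big|\int d_k^*F\,d\mu\Big|\le\int d_kF\,d\mu.\tag{10}$$

Put

$$u_0=\sum_{i<j}\omega_i\omega_j,\qquad u_r=\sum_{|S|=r}\ \sum_{i\in S,\ j\notin S}d_i\,\omega_j\prod_{k\in S\setminus\{i\}}\delta_k\quad(1\le r<p),\qquad u_p=\prod_{k=1}^pd_k^*,$$

where $S\subset\{1,\dots,p\}$. Let $\tilde d_k$ be centred functions supported in $J_k$ with $\|\tilde d_k\|_\infty\le C/h$, to be chosen below. Define $\tilde u_r$ like $u_r$, with $\tilde d_i$ in place of $d_i$. For $\rho',T\ge0$ set

$$u=\rho'u_0+Tu_p+T\sum_{r=1}^{p-1}A^{p-r}(u_r-\tilde u_r).\tag{11}$$

Here $u_0$ is a Farlie–Gumbel–Morgenstern background and $u_p$ moves the gradient. The terms $u_r$ restore association, and the terms $\tilde u_r$ cancel their low frequencies. Every product in (11) has at least two centred factors, so $1+u$ has one-dimensional marginals $\mu$.

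**Lemma 11** *There is a constant $A$ such that the following holds for every sufficiently small $a_0>0$. If*

$$\rho'\le a_0,\qquad Th^{-p}\le a_0,\qquad T\max_k\|\tilde d_k\|_1\le a_0\rho',\tag{12}$$

*then $\|u\|_\infty\le Ca_0$ and $1+u$ satisfies the hypotheses of Lemma 7.*

*Proof.* The bound on $\|u\|_\infty$ holds term by term. Take $F,G$ bounded, nondecreasing and centred under $\mu^{\otimes p}$. By Lemma 6 iii),

$$\mathrm{cov}(F(Z),G(Z))\ge(1-Ca_0)\mathcal E+\mathcal B(u)-|\langle u,F\rangle\langle u,G\rangle|.\tag{13}$$

For $i\in S$, define $\Phi_{S,i}(F)=\langle d_i\prod_{k\in S\setminus\{i\}}\delta_k,F\rangle$, which is nonnegative by (10). Put

$$M_0=\sum_{i\ne j}I_i(F)I_j(G),\qquad M_r=\sum_{|S|=r}\ \sum_{i\in S,\ j\notin S}\big(\Phi_{S,i}(F)I_j(G)+\Phi_{S,i}(G)I_j(F)\big)$$

for $1\le r\le p$. Then $M_p=0$ and $\mathcal B(u_0)=M_0$.

Consider the term $(S,i,j)$ of $u_r$, with $r<p$. In $\mathcal B$, take first the part containing $d_i(v_i)$. Expand each remaining factor with index in $S$ as $\delta_k(v_k)+(\delta_k(v'_k)-1)$. We obtain the sum, over $V\subset S\setminus\{i\}$ and with $U=S\setminus V$, of

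$$\Phi_{U,i}(F)\Big\langle\omega_j\prod_V(\delta_k-1),G\Big\rangle+\Big\langle d_i\omega_j\prod_{U\setminus\{i\}}\delta_k,F\Big\rangle\Big\langle\prod_V(\delta_k-1),G\Big\rangle.$$

For $V=\emptyset$ this equals $\Phi_{S,i}(F)I_j(G)$. For $V\ne\emptyset$, (10), $|\omega|\le1$ and Lemma 6 iv) bound its absolute value by

$$C\,\Phi_{U,i}(F)\sum_{k\in V}I_k(G)\le CM_{|U|}.$$

The part containing $d_i(v'_i)$ is symmetric.

Next, $\mathcal B(u_p)$ is the sum of $\langle\prod_Ud_k^*,F\rangle\langle\prod_Vd_k^*,G\rangle$ over ordered partitions of $\{1,\dots,p\}$ into nonempty sets $U,V$. By (10), the first factor is at most $\Phi_{U,i}(F)$ in absolute value, for any $i\in U$. The second is bounded by Lemma 6 iv). Altogether,

$$\mathcal B(u_r)\ge M_r-C_3\sum_{1\le r'<r}M_{r'},\qquad1\le r\le p.$$

With $A=pC_3+1$, it follows that $\sum_{r=1}^pA^{p-r}\mathcal B(u_r)\ge M_1$.

In $\tilde u_r$, write $\delta_k=1+(\delta_k-1)$ and expand into products of centred factors. The form $\mathcal B$ distributes the factors of each product between $F$ and $G$, and a term vanishes unless both receive at least one. Lemma 6 iv), or the definition of $I_j$ for a lone factor $\omega_j$, gives $|\mathcal B(\tilde u_r)|\le C\max_k\|\tilde d_k\|_1M_0$. By (12),

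$$\mathcal B(u)\ge(1-Ca_0)\rho'M_0+TM_1.\tag{14}$$

It remains to bound the last term of (13). Write $I=\sum_kI_k$ and $\Phi=\sum_i\Phi_{\{i\},i}$. Expanding into centred factors and using Lemma 6 iv) gives

$$|\langle u,G\rangle|\le C(\rho'+T)I(G).$$

For $F$, treat $u_1,\dots,u_p$ instead by (10) and $\delta_k\le C/h$. This gives

$$|\langle u,F\rangle|\le C\rho'I(F)+CTh^{1-p}\Phi(F).$$

Lemma 6 also gives $\Phi_{\{i\},i}\le CI_i$, and hence $I(F)I(G)\le M_0+p\mathcal E$ and $\Phi(F)I(G)\le M_1+C\mathcal E$. Therefore

$$|\langle u,F\rangle\langle u,G\rangle|\le Ca_0\big(\rho'M_0+TM_1+\mathcal E\big).$$

With (13) and (14), the covariance is at least $\mathcal E/2$ for small $a_0$. □

*Second part: the distance between the observations.* Let $P^1$ be the process (2) built from (11), and let $P^0$ be the same process with $T=0$. Put $\|m\|_*^2=\int(q*m)^2/(q*f_0)$. The analogous norm in $p$ variables is multiplicative on products, and $\|f_0\|_*=1\ge\|f_0\omega\|_*$.

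For $m$ supported in $J_k$, (B2) gives $\|m\|_*^2\le C\int|\hat m(t)|^2(1+|t|)^{-2\beta}dt$. The Fourier transforms of $f_0\delta_k$, $f_0d_k^*$ and $f_0d_k$ are bounded by $1$, $C\min(1,h|t|)^\ell$ and $C\min(1,h|t|)$ respectively. Hence

$$\|f_0\delta_k\|_*^2\le C,\qquad\|f_0d_k^*\|_*^2\le Ch^{2\beta-1},\qquad\|f_0d_k\|_*^2\le Ch^{\min(2\beta-1,2)}.\tag{15}$$

When $\beta=3/2$, the last bound has an extra factor $1+\log(1/h)$.

The observations can be generated from the labels and $n+p-1$ independent blocks, with independent noise added to every block coordinate. Under $P^0$, a noisy block has density at least $\frac12(q*f_0)^{\otimes p}$. Bounding the Kullback–Leibler divergence of each block by its chi-square divergence, we find that the divergence between the two laws of $(Y_1,\dots,Y_n)$ is at most

$$CnT^2\Big(h^{p(2\beta-1)}+\max_k\|f_0(d_k-\tilde d_k)\|_*^2\Big).\tag{16}$$

*Third part: choice of parameters.* Take

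$$h=\min(h_*,h_p),\qquad\rho'=a_0\rho,\qquad T=ah^{s+p},$$

where $a_0$ is small and $a$ is then chosen sufficiently small. If $\beta=3/2$, divide $T$ by $\sqrt{\log n}$. Note that $h\to0$ uniformly in $\rho$. The first two conditions of (12) hold. The first term of (16) is at most $Ca^2$, because $h\le h_p$.

We check the third condition of (12) and the second term of (16) in three cases.

*Case 1: $h^{s+p}\le\rho$.* Take $\tilde d_k=d_k$. Then $T\|\tilde d_k\|_1\le Ca\rho$, and the second term vanishes.

*Case 2: $nh^{2s+2p+\min(2\beta-1,2)}\le1$.* Take $\tilde d_k=0$. The condition is trivial, and the second term is at most $Ca^2$ by (15).

*Case 3: neither holds.* Then $\beta>3/2$, $\rho>0$ and $h^{s+p+1}\le\rho b_0$, with $b_0$ as in (9). The failure of Case 2 gives $\rho b_0>n^{-1/2}$, so $b_0<1$. Take

$$b=r_0b_0/2,\qquad f_0\tilde d_k=(f_0d_k)*K_b.$$

This function is supported in $J_k$, has integral zero and is bounded by $C/h$. Moving the derivative onto $K_b$ gives $\|\tilde d_k\|_1\le Ch/b$, so $T\|\tilde d_k\|_1\le Ca\rho$. Moreover,

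$$\|f_0(d_k-\tilde d_k)\|_*^2\le Ch^2\int|t|^{2-2\beta}\min(1,b|t|)^{2\ell}dt\le Ch^2b^{2\beta-3}.$$

The second term of (16) is thus at most $Ca^2n\rho^2b_0^{2\beta-1}=Ca^2$.

In all cases, $P^0$ and $P^1$ are associated by Lemmas 11 and 7. For small $a$, Pinsker's inequality puts their observations within $1/8$ in total variation.

*Fourth part: membership and separation.* Both processes have marginal density $f_0$. Their covariances satisfy $c_l\le C\|u\|_\infty$ for $1\le l<p$ and vanish for $l\ge p$. So (A3) holds for small $a_0$. Under $P^0$, for $1\le l<p$,

$$\mathrm{cov}\big(1\{X_0\le v\},1\{X_l\le v'\}\big)=\frac{p-l}{p^2}\,\rho'\,\Gamma(v)(1-\Gamma(v))\,\Gamma(v')(1-\Gamma(v'))\le\rho.$$

Given the labels, the density of $(X_1,\dots,X_p)$ is a product of marginal densities of blocks. It is the full block density exactly when $N_i=i$ for $1\le i\le p$, which has probability $p^{-p}$.

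Expand these densities into products of one-variable functions. Call $f_0\delta_k$, $f_0d_k$, $f_0\tilde d_k$ and $f_0d_k^*$ *narrow*; their $j$th derivatives are $O(h^{-1-j})$ for every $j$. The other factors, $f_0$ and $f_0\omega$, have bounded Hölder norms. Every term with a narrow factor has coefficient $O(T)$. Hence, for both processes,

$$\|f-f_0^{\otimes p}\|_s\le C(\rho'+Th^{-p-s})\le C(a_0+a).$$

Admissibility now gives $P^1\in\mathcal P$ and $P^0\in\mathcal P_\rho$.

The difference between their $p$-dimensional densities consists of:

- the term $p^{-p}T\prod_kf_0d_k^*$;
- terms with coefficient $O(T)$ and at most $p-1$ narrow factors;
- terms with coefficient $O(T^2)$.

Its derivative in the first coordinate at $x$ therefore has absolute value

$$Th^{-p-1}\Big(p^{-p}\big|\psi_*''(0)\,\psi_*'(0)^{p-1}\big|+O(h+T)\Big)\ge cTh^{-p-1}$$

for large $n$. This proves ii) when $R_n(\rho)=\min(h_*,h_p)^{s-1}$.

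Otherwise $R_n(\rho)=h_1^{s-1}$. Take $h=h_1$ and compare the i.i.d. signals with densities $f_0$ and $f_0(1+ah^{s+1}d_1^*)$. Both belong to $\mathcal P_0$ for small $a$. By (15), the divergence is at most $Cna^2h^{2s+2\beta+1}=Ca^2$. The values of $\partial_1f(x)$ differ by

$$ah^{s-1}|\psi_*''(0)|\prod_{k\ge2}f_0(x_k)+O(h^s).$$

This completes ii).

For iii), use (2) with $u=Tu_p$, $h=h_p$ and $T=ah^{s+p}$. The process is $(p-1)$-dependent, and it is pairwise independent because $p\ge3$. The second and fourth parts apply with $\rho'=0$ and $\tilde d_k=d_k$. They give (A2), (A3), divergence at most $Ca^2$ from the i.i.d. signal, and separation $ch_p^{s-1}$. None of these steps uses association. □

### 5.4 Proof of Corollary 10

Part ii) is Theorem 9 with $\rho=0$, since $\eta$ is arbitrary and the law $P$ constructed in Section 5.3 is then i.i.d.

For i), $\rho^{1/(s+p)}$ is smaller than $h_p$ by a power of $n$ exactly under the stated condition. The bandwidth $h_1$ and the term of $h_*$ that does not involve $\rho$ are always smaller than $h_p$ by a power of $n$. For $\beta>3/2$ and $\rho\le h_p^{s+p}$, the remaining term of $h_*$ is at most $h_p^{(s+2p)/(s+p+1)}$, which has the same property. □

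## 6. Conclusion

Under our assumptions, the kernel gradient rate is optimal in the worst case. It remains optimal for honest inference even when the pairwise dependence is as small as $n^{-(s+p)/(2s+p(2\beta+1))}$. Below that exponent, association gives a polynomial gain, and a single confidence ball attains the optimal exponent for every $\rho$, up to an arbitrarily small loss.

We do not know whether the factor $n^{3\eta}$ can be removed. The ball uses $s$ and $L$, and its constants are not designed for practical use. The cases $p=2$ and $\beta<1$ are not treated here.

## References

Birkel, T. (1988). On the convergence rate in the central limit theorem for associated processes. *Ann. Probab., 16*, 1685–1698.

Boutsikas, M. V., & Koutras, M. V. (2000). A bound for the distribution of the sum of discrete associated or negatively associated random variables. *Ann. Appl. Probab., 10*, 1137–1150.

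Cai, T. T., & Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist., 32*, 1805–1840.

Cai, T. T., Low, M. G., & Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist., 41*, 722–750.

Christofides, T. C., & Vaggelatou, E. (2004). A connection between supermodular ordering and positive/negative association. *J. Multivariate Anal., 88*, 138–151.

Comte, F., Dedecker, J., & Taupin, M.-L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist., 17*, 87–112.

Djeddour, K., & Meddahi, S. (2014). Kernel gradient of density of probability estimate from contaminated associated observations. *Int. J. Statist. Probab., 3*(1). doi:10.5539/ijsp.v3n1p24

Dümbgen, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. *Ann. Statist., 26*, 288–314.

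Esary, J., Proschan, F., & Walkup, D. (1967). Association of random variables, with applications. *Ann. Math. Statist., 38*, 1466–1474.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist., 19*, 1257–1272.

Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Statist., 2*, 722–740.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist., 25*, 2547–2554.

Masry, E. (1991). Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory, 37*, 1105–1115.

Masry, E. (2003). Deconvolving multivariate kernel density estimates from contaminated associated observations. *IEEE Trans. Inform. Theory, 49*, 2941–2952.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys., 74*, 119–128.

Pitt, L. (1982). Positively correlated normal variables are associated. *Ann. Probab., 10*, 496–499.

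Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica, 16*, 243–258.

Thuy, L. T. H., & Phuong, C. X. (2023). Density deconvolution with associated stationary data. *Appl. Math., 68*, 685–708.
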